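# Rate of Convergence of k-Nearest-Neighbor Classification via Two Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The excess error probability of the $k$-nearest-neighbor rule is studied for binary labels. We give a short proof of the rate of convergence that Döring, Györfi and Walk (2018) obtained from the weak margin condition and the modified Lipschitz condition. When the labels are generated by uniform thresholds, the majority vote is controlled by the median threshold. The error at every point can then be bounded through one and the same random variable, built from two uniform order statistics, and the rate follows from its second moment. No concentration inequality, splitting of the excess error, partial integration or dyadic summation is needed. The bound has explicit constants and allows ties.

**Keywords:** $k$-nearest-neighbor rule, excess error probability, margin condition, order statistics

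## 1. Introduction

Consider a random pair $(X,Y)$ with values in $\mathbb R^d\times\{-1,1\}$. Write $\mu$ for the distribution of $X$, and set

$$D(x)=\mathbb E\{Y\mid X=x\}\in[-1,1].$$

Let $\operatorname{sign}z$ be $1$ for $z>0$ and $-1$ otherwise. A decision function $g$ has error probability $L(g)=\mathbb P\{g(X)\ne Y\}$, and given $X=x$ it errs with probability $(1-g(x)D(x))/2$. Hence, with the Bayes decision $g^*=\operatorname{sign}D$ and $L^*=L(g^*)$,

$$L(g)-L^*=\int |D(x)|\,\mathbb I_{\{g(x)\ne g^*(x)\}}\,\mu(dx). \tag{1}$$

The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$. For $x\in\mathbb R^d$, let $X_{(n,i)}(x)$ be the $i$-th closest of $X_1,\dots,X_n$ to $x$ in the Euclidean norm, and let $Y_{(n,i)}(x)$ be its label. Ties, if any, are broken by indices. For $1\le k\le n$, the $k$-nearest-neighbor ($k$-NN) rule is the majority vote

$$g_{n,k}(x)=\operatorname{sign}\sum_{i=1}^kY_{(n,i)}(x).$$

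The open and closed balls with center $x$ and radius $r\geq 0$ are written $S^o_{x,r}$ and $S_{x,r}$, where $S^o_{x,0}$ is empty. We bound $\mathbb E\{L(g_{n,k})\}-L^*$ under two assumptions.

- The *weak margin condition* holds with constants $\alpha>0$ and $c^*>0$ if
$$\mathbb P\{0<|D(X)|\le t\}\le c^*t^\alpha,\qquad 0<t\le1. \tag{2}$$

- The *modified Lipschitz condition* holds with constant $C^*\ge 0$ if
$$|D(x)-D(z)|\le C^*\mu(S^o_{x,\|x-z\|})^{1/d},\qquad x,z\in\mathbb R^d. \tag{3}$$

Margin conditions go back to Mammen and Tsybakov (1999). For Lipschitz continuous $D$ and a density bounded away from zero and infinity on a regular compact support, Audibert and Tsybakov (2007) identified

$$n^{-\frac{1+\alpha}{d+2}} \tag{4}$$

as the minimax rate when $\alpha\le d$. Their Lemma 3.1 gives the usual route to such rates: one proves an exponential inequality for the regression estimate and sums it over dyadic level sets of $|D|$. Gadat, Klein and Marteau (2016) obtained (4) for the $k$-NN rule under a minimal mass assumption, also through exponential inequalities.

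Chaudhuri and Dasgupta (2014) introduced smoothness conditions of the form (3). They derived the rate (4) in metric spaces, with ties allowed, and needed only an averaged version of (3). Their argument controls the neighbor radius by Chernoff's inequality, and the vote by Hoeffding's inequality after conditioning on the $(k+1)$-st neighbor.

The result we reprove is Theorem 1 of Döring, Györfi and Walk (2018). It states that if ties have probability zero, then (2) with $0<\alpha\le1$ and (3) imply

$$\mathbb E\{L(g_{n,k})\}-L^*=O\big(k^{-(1+\alpha)/2}\big)+O\big((k/n)^{(1+\alpha)/d}\big), \tag{5}$$

and that $k=\lfloor n^{2/(d+2)}\rfloor$ gives (4). Their proof splits the excess error into two integrals. One is treated by Hoeffding's inequality and partial integration against the distribution of $|D(X)|$. The other is treated by a reduction to uniform order statistics, a case distinction on $|D(x)|$ and Chernoff's inequality. Györfi and Weiss (2021) extended the result to several classes and to metric spaces, for $k/\log n\to\infty$. A recent overview of rates for the $k$-NN rule is given by Yang, Shafaei and Lan (2026).

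The proof below replaces the tail estimates and their integration by two second moments. Its ingredients are known:

- Labels are generated from uniform variables as in Chapter 5 of Devroye, Györfi and Lugosi (1996). Reading a majority vote from a median is a form of the classical relation between the binomial and beta distributions.
- The mass of the $k$-NN ball is compared with a uniform order statistic as in Section 1.2 of Biau and Devroye (2015). Döring, Györfi and Walk (2018) use this too, and take its moments in their Theorem 6 on regression.
- The margin condition enters through inequality (10) below, for which see (1.8) in Audibert and Tsybakov (2007).

What appears to be new is their combination in Lemma 2.

## 2. Rate of Convergence under the Modified Lipschitz Condition

We prove (5) in a finite-sample form, without any assumption on ties.

**Theorem 1** *Let the weak margin condition hold with $0<\alpha\le1$, and let $D$ satisfy the modified Lipschitz condition. Then, for all $1\le k\le n$,*

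$$\mathbb E\{L(g_{n,k})\}-L^*\le c^*\left(\frac1{\sqrt{k+1}}+C^*\Big(\frac{k+1}{n+1}\Big)^{1/d}\right)^{1+\alpha}. \tag{6}$$

*In particular, (5) holds, and for $k=\lfloor n^{2/(d+2)}\rfloor$,*

$$\mathbb E\{L(g_{n,k})\}-L^*\le c^*\big(1+2^{1/d}C^*\big)^{1+\alpha}\,n^{-\frac{1+\alpha}{d+2}}. \tag{7}$$

Take $V_1,\dots,V_k$ uniform on $(-1,1)$ and $U_1,\dots,U_n$ uniform on $(0,1)$, all independent of each other and of the data. Let $j=\lfloor k/2\rfloor+1$, the number of votes needed for a strict majority. Define

$$M=\text{the $j$-th smallest of }V_1,\dots,V_k,\qquad U=\text{the $k$-th smallest of }U_1,\dots,U_n,$$

and

$$W=|M|+C^*U^{1/d}.$$

The median $M$ accounts for the noise in the labels, and $U$ for the mass of the $k$-NN ball. Theorem 1 rests on two facts about $W$.

**Lemma 2** *Under the modified Lipschitz condition, every $x\in\mathbb R^d$ satisfies*

$$\mathbb P\{g_{n,k}(x)\ne g^*(x)\}\le\mathbb P\{|D(x)|\le W\}.$$

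**Lemma 3** *For $1\le k\le n$,*

$$\sqrt{\mathbb E\{W^2\}}\le\frac1{\sqrt{k+1}}+C^*\Big(\frac{k+1}{n+1}\Big)^{1/d}.$$

The lemmas and the theorem are proved in Section 4. The point of Lemma 2 is that $W$ does not depend on $x$, so the margin condition can be applied once, at the random level $t=W$.

This is why a second moment suffices. A pointwise mean squared error bound $\varepsilon^2<1$ for the regression estimate, combined with Chebyshev's inequality, would only give $\int|D|\min\{1,\varepsilon^2/D^2\}\,d\mu$. For $|D(X)|$ uniform on $[0,1]$ this equals $\varepsilon^2(1/2+\log(1/\varepsilon))$, so a logarithm would be lost at $\alpha=1$.

## 3. Rate of Convergence under Other Conditions

Nothing in this section is needed for Theorem 1. We record that the same proof gives the other classification results of Döring, Györfi and Walk (2018), and that it extends to $\alpha>1$.

The proof uses (3) only at the query point and the sample points. Therefore Theorem 1 remains true if (3) is assumed only for $x,z$ in a Borel set of $\mu$-measure one.

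**Corollary 4** *If (3) holds for all $x,z$ in a Borel set of $\mu$-measure one, then, with no margin condition,*

$$\mathbb E\{L(g_{n,k})\}-L^*\le\frac1{\sqrt{k+1}}+C^*\Big(\frac{k+1}{n+1}\Big)^{1/d}.$$

For $d=1$ and $X$ taking positive integer values, this improves the bound $4e^{-1/2}/\sqrt k+e^{-3k/14}+4C^*k/n$ of their Proposition 4.

Their Theorem 5 supposes that $\mu$ has a density $f$, and replaces (3) by two conditions at the points $x$ with $f(x)>0$.

- The *weak density condition* holds with constants $c_{min},\delta>0$ if $\mu(S_{x,r})\ge c_{min}^df(x)r^d$ whenever $f(x)r^d\le\delta^d$.

- The *local Lipschitz condition* holds with constant $\overline C$ if $|D(x)-D(z)|\le\overline Cf(x)^{1/d}\|x-z\|$ for all $z$.

Together they imply (3) at all such $x$, so this case needs no further probabilistic argument.

**Corollary 5** *In Theorem 1, the modified Lipschitz condition may be replaced by the weak density and local Lipschitz conditions, with $C^*=\max\{\overline C,2/\delta\}/c_{min}$.*

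Larger margin exponents only call for a higher moment of $W$.

**Proposition 6** *Assume (2) with any $\alpha>0$, and (3). If $q\ge(1+\alpha)/2$ is an integer, then*

$$\mathbb E\{L(g_{n,k})\}-L^*\le c^*\left(\sqrt{\frac{2q-1}{k+1}}+C^*\Big(\frac{k+2q-1}{n+1}\Big)^{1/d}\right)^{1+\alpha}.$$

## 4. Proofs

We use two textbook facts (see Chapter 1 of Biau and Devroye 2015). The $i$-th smallest of $m$ independent uniform variables on $(0,1)$ has the $\mathrm{Beta}(i,m+1-i)$ distribution. A $\mathrm{Beta}(a,b)$ variable $Z$ has moments

$$\mathbb E\{Z^p\}=\prod_{i=0}^{p-1}\frac{a+i}{a+b+i},\qquad p=1,2,\dots \tag{8}$$

**Proof of Lemma 2.** Fix $x$, and put $R=\|X_{(n,k)}(x)-x\|$ and $B=C^*\mu(S^o_{x,R})^{1/d}$. By (3),

$$|D(X_{(n,i)}(x))-D(x)|\le B,\qquad i=1,\dots,k.$$

Given $X_1,\dots,X_n$, the labels of the $k$ neighbors are independent $\pm1$ variables with means $D(X_{(n,i)}(x))$. The same is true of the variables $\operatorname{sign}(D(X_{(n,i)}(x))-V_i)$. In computing the probability of $g_{n,k}(x)\ne g^*(x)$, we may therefore take

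$$Y_{(n,i)}(x)=\operatorname{sign}\big(D(X_{(n,i)}(x))-V_i\big),\qquad i=1,\dots,k.$$

If $D(x)>|M|+B$, then every $i$ with $V_i\le M$ has label $1$. There are at least $j>k/2$ such indices, so $g_{n,k}(x)=1=g^*(x)$.

If $D(x)<-|M|-B$, then every $i$ with $V_i\ge M$ has label $-1$. There are at least $k+1-j\ge k/2$ such indices, so $g_{n,k}(x)=-1=g^*(x)$. Hence

$$\mathbb P\{g_{n,k}(x)\ne g^*(x)\}\le\mathbb P\big\{|D(x)|\le|M|+C^*\mu(S^o_{x,R})^{1/d}\big\}. \tag{9}$$

Let $Q(u)=\inf\{r\ge0:\mu(S_{x,r})\ge u\}$, $0<u<1$, be the quantile function of $\|X-x\|$. The distances $\|X_i-x\|$ are jointly distributed as the $Q(U_i)$, and $Q$ is nondecreasing, so $R$ is distributed as $Q(U)$. Both are independent of $M$, so $R$ may be replaced by $Q(U)$ in (9). Finally, $\mu(S_{x,r})<U$ for all $r<Q(U)$, whence $\mu(S^o_{x,Q(U)})\le U$. ■

**Proof of Lemma 3.** The variable $Z=(M+1)/2$ is $\mathrm{Beta}(j,k+1-j)$. The number $4j(k+1-j)$ equals $(k+1)^2$ for odd $k$ and $k(k+2)$ for even $k$, so it is at least $k(k+2)$. By (8),

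$$\mathbb E\{M^2\}=1-4\,\mathbb E\{Z-Z^2\}=1-\frac{4j(k+1-j)}{(k+1)(k+2)}\le\frac1{k+1}.$$

By Jensen's inequality and (8),

$$\mathbb E\{U^{2/d}\}\le\big(\mathbb E\{U^2\}\big)^{1/d}=\Big(\frac{k(k+1)}{(n+1)(n+2)}\Big)^{1/d}\le\Big(\frac{k+1}{n+1}\Big)^{2/d}.$$

The triangle inequality in $L_2$ completes the proof. ■

**Proof of Theorem 1.** Since $|D|\le1$, condition (2) extends to all $t>0$. Thus, for every $t\ge0$,

$$\int|D(x)|\,\mathbb I_{\{|D(x)|\le t\}}\,\mu(dx)\le t\,\mathbb P\{0<|D(X)|\le t\}\le c^*t^{1+\alpha}. \tag{10}$$

By (1), Lemma 2, Fubini's theorem and (10) with $t=W$,

$$\mathbb E\{L(g_{n,k})\}-L^*\le\mathbb E\left\{\int|D(x)|\,\mathbb I_{\{|D(x)|\le W\}}\,\mu(dx)\right\}\le c^*\,\mathbb E\{W^{1+\alpha}\}. \tag{11}$$

As $1+\alpha\le2$, Jensen's inequality gives $\mathbb E\{W^{1+\alpha}\}\le(\mathbb E\{W^2\})^{(1+\alpha)/2}$, and Lemma 3 yields (6).

Now (5) follows from $(k+1)/(n+1)\le2k/n$ and $(a+b)^{1+\alpha}\le2(a^{1+\alpha}+b^{1+\alpha})$ for $a,b\ge0$. If $k\le n^{2/(d+2)}<k+1$, then both $(k+1)^{-1/2}$ and $(k/n)^{1/d}$ are at most $n^{-1/(d+2)}$, which gives (7). ■

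The remaining proofs concern Section 3.

**Proof of Corollary 4.** Almost surely all sample points lie in the given set, so the proof of Lemma 2 applies to every $x$ in that set. The first inequality of (11) therefore holds, and the integral in it is at most $W$. Apply $\mathbb E\{W\}\le\sqrt{\mathbb E\{W^2\}}$ and Lemma 3. ■

**Proof of Corollary 5.** Let $f(x)>0$, $r=\|x-z\|$ and $s=\min\{r,\delta f(x)^{-1/d}\}$. The weak density condition applies at radius $s$, so

$$|D(x)-D(z)|\le\min\{\overline Cf(x)^{1/d}r,\,2\}\le\max\{\overline C,2/\delta\}\,f(x)^{1/d}s\le C^*\mu(S_{x,s})^{1/d}.$$

Since $s\le r$ and spheres have $\mu$-measure zero, $\mu(S_{x,s})\le\mu(S^o_{x,r})$. Thus (3) holds on $\{f>0\}$, a set of $\mu$-measure one. ■

**Proof of Proposition 6.** The derivation of (11) is valid for every $\alpha>0$, and $\mathbb E\{W^{1+\alpha}\}\le(\mathbb E\{W^{2q}\})^{(1+\alpha)/(2q)}$.

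Put $\ell=k+1-j=\lceil k/2\rceil$. The density of $M$ on $(-1,1)$ is proportional to $(1-v^2)^{\ell-1}(1+v)^{j-\ell}$, where $j-\ell\in\{0,1\}$. Hence the density of $|M|$ on $(0,1)$ is proportional to $(1-v^2)^{\ell-1}$, and $M^2$ is $\mathrm{Beta}(1/2,\ell)$.

The product in (8) is at most $((a+p-1)/(a+b))^p$. Together with $2\ell\ge k$ and Jensen's inequality, this gives

$$\mathbb E\{M^{2q}\}\le\Big(\frac{2q-1}{k+1}\Big)^q,\qquad \mathbb E\{U^{2q/d}\}\le\Big(\frac{k+2q-1}{n+1}\Big)^{2q/d}.$$

The triangle inequality in $L_{2q}$ completes the proof. ■
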